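# Cross-Fitting and Efficiency Under Unknown Smoothness in Semiparametric Likelihood Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment functions that are orthogonal to high order protect a semiparametric estimator against rough nuisance functions, but each added order can raise its variance. We find the exact cost of this protection when smoothness is unknown. The setting is a smooth conditional likelihood whose nuisance functions are Hölder conditional expectations. The regressor density is bounded above and below, and the higher order scores are linearly independent. For estimators that are asymptotically median unbiased down to a given smoothness, we obtain the variance bound at every greater smoothness, apart from certain critical values. A single multiply cross-fit estimator, which selects its orders from the data, attains all these bounds and has a uniformly asymptotically normal t-statistic. With $r$ regressors and a common Hölder order $s$, the bound uses orthogonality of order $\max\{1,\lfloor r/(2s)\rfloor\}$ when $s$ is known. It uses the next larger even order when validity is required over all Hölder classes. We also give a necessary and sufficient condition for an estimator to attain the known-smoothness bound while remaining root-n consistent on a rougher class.

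Keywords: Semiparametric efficiency, adaptation, cross-fitting, higher order orthogonality, smoothness.

## 1. Introduction

The accuracy of a semiparametric estimator depends on the smoothness of its nuisance functions, which is rarely known. Newey and Robins (2018) showed how cross-fitting lowers the smoothness that is needed. Estimating different nuisance functions from different subsamples reduces the leading bias to a product of approximation errors. Their analysis is for locally nonparametric models, where all regular asymptotically linear estimators share one influence function. In their leading examples, above the root-n threshold, ignorance of smoothness costs nothing to first order (Liu, Mukherjee, Newey, and Robins, 2017).

A model that imposes restrictions offers a choice of influence functions. Those that are orthogonal to higher order tolerate rougher nuisance functions and generally have larger variance. The variance can grow without limit as the order increases. A researcher who does not know the smoothness therefore seems forced to choose between precision and valid inference. Pretesting appears to be no remedy, since it usually destroys uniform validity.

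We give the exact form of this trade-off for smooth conditional likelihood models. The nuisance functions are conditional expectations given $r$ regressors, whose density is bounded above and below. We assume that the higher order scores are linearly independent. Suppose inference must be valid whenever the nuisance functions are Hölder of order at least $\sigma$, and that their actual order is $s\geq\sigma$. Different nuisance functions may have different orders. We define an explicit variance $V(s,\sigma)$ and prove three results. The statements about variances hold away from the critical values where the formula for $V$ changes.

First, no estimator that is asymptotically median unbiased for smoothness $\sigma$ does better than $V(s,\sigma)$ over a neighborhood of smoothness $s$. The case $\sigma=s$ gives the benchmark for known smoothness.

Second, one estimator attains $V(s,\sigma)$ for all $s$ at once. Its t-statistic is asymptotically standard normal, uniformly over Hölder balls of order $\sigma$. We can take $\sigma=0$, meaning validity on every Hölder ball of every order.

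Third, an estimator can attain the known-smoothness bound $V(s,s)$ and be root-n consistent for smoothness $\sigma$ if and only if $V(s,\sigma)=V(s,s)$. This statement imposes no unbiasedness.

The answer is simplest for a common order $s$ and $\sigma=0$. Ignorance of smoothness then raises the required order of orthogonality to the next larger even integer. In particular, when $s>r/4$, protection against every degree of Hölder roughness costs exactly what second order orthogonality costs.

The models are the conditionally parametric models of Severini and Wong (1992). The fixed order moment functions are also known. They are the projected scores of Waterman and Lindsay (1996), built from the derivatives of Bhattacharyya (1946), and their extension to averages by Bonhomme, Jochmans, and Weidner (2026). The last paper is the closest to this one. It works with fixed effects and leaves open how to select the order and how selection affects inference. We answer those questions when the nuisance parameter is a Hölder function of regressors.

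Higher order orthogonality has also been studied by Mackey, Syrgkanis, and Zadik (2018), Jin, Mackey, and Syrgkanis (2025), and Bonhomme, Jochmans, Newey, and Weidner (2026). Escanciano and Terschuur (2026) consider the cost of second order orthogonality. Young and Shah (2024) minimize variance within a chosen class of robust influence functions. Here the data determine how much robustness is used, and the lower bounds do not restrict the form of the estimator.

Adaptive rates for nonlinear functionals were obtained by Efromovich and Low (1996) and Liu, Mukherjee, Robins, and Tchetgen Tchetgen (2021). In our problem the rate is root-n throughout and the asymptotic variance must adapt. Estimating a bias in order to calibrate a confidence set is an idea found in Robins and van der Vaart (2006). Our lower bound uses random bumps as in Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009), and moment matching as in Lepski, Nemirovski, and Spokoiny (1999). Median unbiasedness as an efficiency criterion follows Pfanzagl (1970). Replacing powers of a first step by products of independent fits was proposed by Newey and Robins (2018), and is used in Taylor expansions by Koltchinskii and Li (2023).

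Section 2 explains the results through an example. Section 3 describes the model and defines the bounds. Section 4 gives the lower bound and Section 5 the estimator. Proofs are in the Appendix.

To fix the goal, let $\theta$ be the parameter of interest and $\Phi$ the standard normal distribution function. We seek $\hat\theta$ and $\hat V$ with

$$
\sup_{P}\sup_{c}\left|P\left\{\sqrt n(\hat\theta-\theta(P))/\hat V^{1/2}\le c\right\}-\Phi(c)\right|\longrightarrow 0, \tag{1.1}
$$

where $P$ ranges over any one Hölder ball of order at least $\sigma$. Subject to this requirement, $\hat V$ should be as small as possible on each smoother ball.

## 2. Cross-Fitting and the Choice of Order

This Section is informal. Let $y_i$ be Poisson with mean $\gamma(x_i)$ given $x_i$, and let $\theta=E[m(\gamma(x_i))]$. For each $k$ there is a moment function $\phi_k(y,e)$ whose conditional mean is the order $k$ Taylor polynomial of $m$ around $e$, evaluated at $\gamma(x)$. Its variance at $e=\gamma(x)$ is

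$$
V_k=\operatorname{Var}\{m(\gamma(x_i))\}+\sum_{j=1}^k\frac{1}{j!}E\left[\gamma(x_i)^j\,m^{(j)}(\gamma(x_i))^2\right]. \tag{2.1}
$$

The usual semiparametric bound is $V_1$. For $m(e)=\exp(-e)$ the parameter is $\Pr(y_i=0)$. The sample fraction of zeros is then valid without smoothness and has variance $\lim_kV_k$. At $\gamma\equiv5$, the variances $V_1$, $V_2$, and $\lim_kV_k$ are in the ratio $5:17.5:147.4$. For $m(e)=\ln e$ the limit is infinite.

Let $\hat\gamma$ be a series estimator with slightly fewer than $n$ terms, and let $b(x)=E[\hat\gamma(x)]-\gamma(x)$. Multiple cross-fitting removes the bias caused by noise in $\hat\gamma$. An omitted order $j$ then contributes a bias of at most a constant times $E|b(x_i)|^j$. Since $|b|$ is at most about $n^{-s/r}$, order $j$ can be omitted when $js>r/2$. If we know only that $s\ge\sigma$, the safe fixed choice keeps every $j\le r/(2\sigma)$.

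One can do better because the model makes the size of the bias observable. Let $\hat\gamma_1$ and $\hat\gamma_2$ come from separate samples, and average

$$
[y_i-\hat\gamma_1(x_i)][y_i-\hat\gamma_2(x_i)]-y_i
$$

over a third sample. The first term gives the Newey and Robins estimator of the expected conditional variance. The second subtracts the value that the Poisson model assigns to that variance. The average estimates $E[b(x_i)^2]$ at the root-n rate, and is a cross-fit version of the heterogeneity statistic of Chesher (1984). Other even moments of $b$ can be estimated similarly.

For even $\mu<j$ we have

$$
E|b(x_i)|^j\le(\sup_x|b(x)|)^{j-\mu}\,E[b(x_i)^\mu]. \tag{2.2}
$$

The first factor is at most about $n^{-(j-\mu)\sigma/r}$ by assumption. When the true smoothness is $s$, the data show that the second is at most about $\max\{n^{-\mu s/r},n^{-1/2}\}$. Order $j$ can therefore be dropped safely when $\mu s+(j-\mu)\sigma>r/2$.

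This rule avoids the difficulties with pretests described by Leeb and Pötscher (2005). The decision about order $j$ rests on a moment of lower order. Whenever the decision is close, that moment is much larger than its sampling error.

The rule also cannot be improved. Start from a function of smoothness $s$ with many small bumps, each too narrow to be resolved. Add a few taller bumps, as smoothness $\sigma$ allows, and adjust the small ones to preserve the moments below order $j$. When $\mu$ is the largest even integer below $j$ and $\mu s+(j-\mu)\sigma<r/2$, this can shift the $j$th moment by any multiple of $n^{-1/2}$, in the positive direction if $j$ is even. The resulting distributions are contiguous to the original one, so a valid estimator must allow for them.

## 3. The Model and Higher Order Variance Bounds

The data $z_i=(x_i,y_i)$ are i.i.d., and $x_i\in[0,1]^r$ has density $f$. Given $x_i=x$, the vector $y_i$ has density $p(y|\beta,\gamma(x))$ with respect to a fixed measure, written $dy$. The function $p$ is known. The parameter $\beta$, which may be absent, lies in a compact box $\mathcal B$. The function $\gamma=(\gamma_1,\ldots,\gamma_J)$ takes values in a compact box $\Gamma$. The object of interest is the scalar

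$$
\theta=E[m(\beta,\gamma(x_i))]
$$

for a known $m$. Components of $\beta$ are included. We write $e$ for a possible value of $\gamma(x)$.

**Assumption 1:** *On a compact box $\mathcal B^+\times\Gamma^+$ that has $\mathcal B\times\Gamma$ in its interior:*

*i) $p>0$, and $\ln p$ and $m$ are infinitely differentiable in $(\beta,e)$;*

*ii) there are $W(y)\ge1$ and $c>0$ such that derivatives of $\ln p$ of each order $k\ge1$ are bounded by $C_kW^k$, and $\int\exp(cW)p\,dy$ is bounded;*

*iii) there is a known $u(y)$ with $\|u\|\le W$ and $\int u(y)p(y|\beta,e)dy=e$;*

*iv) for each $e$, different values of $\beta$ give different distributions;*

*v) some first partial derivative of $m$ is nowhere zero.*

Condition iii) says that $\gamma(x)=E[u(y_i)|x_i=x]$. Condition v) only keeps variances away from zero.

Let $\|\cdot\|_a$ be the Hölder norm of order $a$, based on $\lceil a\rceil-1$ derivatives. For $s\in(0,\infty)^J$, let $\mathcal P(s,R)$ be the distributions in the model with $\|\gamma_j\|_{s_j}\le R$ for all $j$ and $1/R\le f\le R$. No smoothness is imposed on $f$. Inequalities between vectors are componentwise.

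For a multi-index $\nu$, let $B_\nu=\partial_e^\nu p/p$, and let $S=\partial_\beta\ln p$. An *index set* is a finite set $A$ of nonzero multi-indices that contains the unit vectors and, with each $\nu$, every nonzero $\nu'\le\nu$. Let $B_A$ and $m_A$ stack $B_\nu$ and $\partial_e^\nu m$ over $\nu\in A$. As functions of $(y,\beta,e)$, define

$$
\Sigma_A=\int B_AB_A^Tp\,dy,\qquad
\phi_A=m+m_A^T\Sigma_A^{-1}B_A,\qquad
S_A=S-\Big(\int SB_A^Tp\,dy\Big)\Sigma_A^{-1}B_A .
$$

Evaluating these at $(y_i,\beta,\gamma(x_i))$, let

$$
\Omega_A=E[S_AS_A^T],\quad c_A=\Omega_A^{-1}E[\partial_\beta\phi_A],\quad
\psi_A=\phi_A+c_A^TS_A-\theta,\quad V_A=E[\psi_A^2]. \tag{3.1}
$$

Consider any $G=a_0(x)+c^TS+\sum_{\nu\in A}a_\nu(x)B_\nu$ with bounded coefficients and $E[a_0(x_i)]=0$. The definitions, and differentiation of $\int\phi_Ap\,dy=m$ in $\beta$, give

$$
E[\psi_AG]=E\Big[a_0m+c^T\partial_\beta m+\sum_{\nu\in A}a_\nu\partial_e^\nu m\Big]. \tag{3.2}
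$$

The function $\psi_A$ itself has the form of $G$. Hence $E[\psi_{A'}\psi_A]=V_A\le V_{A'}$ when $A\subset A'$. We write $V_k$ when $A=\{1\le|\nu|\le k\}$.

We now say which indices are needed. Call $\mu$ *even* if all its components are even, including $\mu=0$. Let the assumed smoothness be $\sigma\in(0,r]^J$ or $\sigma=0$, and let $s\ge\sigma$ be positive. Define $A(s,\sigma)$ to consist of the unit vectors and all $\nu\neq0$ for which some $\xi\in(0,\infty)^J$ with $\xi\ge\sigma$ satisfies

$$
(\nu-\mu)\cdot\xi\le\max\{r/2-\mu\cdot s,\,0\}\quad\text{for every even }\mu. \tag{3.3}
$$

The same formula defines $A(s,s)$ for any $s$. Put

$$
V(s,\sigma)=V_{A(s,\sigma)} .
$$

To interpret (3.3), place bumps of height $n^{-\xi_j/r}$ in $\gamma_j$, on a fraction of the regressor space chosen to make their $\nu$th moment $n^{-1/2}$. The condition says that each even moment of these bumps is no larger than sampling error, or no larger than a function of smoothness $s$ could produce.

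**Lemma 1:** *$A(s,\sigma)$ is an index set, and it shrinks as $s$ or $\sigma$ increases. Also:*

*i) $A(s,s)$ consists of the unit vectors and the $\nu\ne0$ with $\nu\cdot s\le r/2$.*

*ii) A nonzero $\nu$ is in $A(s,0)$ if and only if some $\xi>0$ has $\nu\cdot\xi\le\mu\cdot\xi$ for every even $\mu$ with $\mu\cdot s\ge r/2$. Moreover $A(s,0)=A(s,\sigma)$ for all small $\sigma>0$.*

*iii) Suppose $s$ and $\sigma$ each have equal components, and treat them as scalars. Then $A(s,\sigma)=\{1\le|\nu|\le k\}$ for some $k$. For $\sigma=0$, $k=2\lceil r/(4s)\rceil$. For $\sigma>0$, order $j\ge2$ is included if and only if*

$$
(j-1)s+\sigma\le r/2\ \ (j\text{ odd}),\qquad (j-2)s+2\sigma\le r/2\ \ (j\text{ even}).
$$

We call $(s,\sigma)$ *noncritical* if $A(\lambda s,\lambda\sigma)=A(s,\sigma)$ for all $\lambda$ near one. By Lemma 1, the critical points on each ray are isolated.

**Assumption 2:** *If $\sigma>0$, the covariance matrix of $(S,B_{A(\sigma,\sigma)})$ under $p(\cdot|\beta,e)$ is nonsingular on $\mathcal B^+\times\Gamma^+$. If $\sigma=0$, this holds for $(S,B_A)$ for every index set $A$.*

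Poisson regression, with $\Gamma\subset(0,\infty)$ and a smooth $m$ with $m'\neq0$, satisfies both assumptions for every $\sigma$. Its $B_j$ are orthogonal with variances $j!/e^j$, which gives (2.1).

A second example is nonlinear regression on a generated regressor,

$$
y_{1i}=\gamma(x_i)+\epsilon_{1i},\qquad y_{2i}=h(\beta,\gamma(x_i))+\epsilon_{2i}.
$$

Here the errors are standard normal and independent of each other and of $x_i$, the function $h$ is smooth with $h_\beta\neq0$, and $\theta=\beta$ is scalar. We have $S=h_\beta\epsilon_2$ and $B_1=\epsilon_1+h_e\epsilon_2$. Each $B_j$ is a polynomial of exact degree $j$ in the errors, so Assumption 2 again holds for every $\sigma$. With $D=1+h_e^2$,

$$
V_1^{-1}=E\left[\frac{h_\beta^2}{D}\right],\qquad
V_2^{-1}=E\left[\frac{h_\beta^2}{D+h_{ee}^2/(2D^2)}\right].
$$

## 4. The Efficiency Bound Under Unknown Smoothness

We say that $\sigma$ *covers* the classes $\mathcal P(s,R)$ with $s\ge\sigma$. Thus $\sigma=0$ covers all of them.

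An estimator is *root-n consistent for $\sigma$* if $\sqrt n(\hat\theta-\theta)=O_p(1)$ uniformly on each covered class. It is *median unbiased for $\sigma$* if, on each covered class,

$$
\liminf_n\inf_P\min\{P(\hat\theta\le\theta(P)),\,P(\hat\theta\ge\theta(P))\}\ge1/2 .
$$

Equation (1.1) implies this property.

Call $P_0\in\mathcal P(s,R)$ *interior* if $\beta_0$ and the range of $\gamma_0$ lie in the interiors of $\mathcal B$ and $\Gamma$. Write $P_n\to P_0$ in $C^s$ when $\beta_n\to\beta_0$, $f_n\to f_0$ uniformly, and $\|\gamma_{nj}-\gamma_{0j}\|_{s_j}\to0$ for each $j$. An estimator *attains $v$ at $(P_0,s)$* if, for every such sequence and every $c>0$,

$$
\liminf_nP_n\left(\sqrt n\,|\hat\theta-\theta(P_n)|\le c\right)\ge2\Phi(c/\sqrt v)-1 . \tag{4.1}
$$

That is, locally uniformly it is at least as concentrated as $N(0,v)$.

**Theorem 2:** *Suppose Assumptions 1 and 2 hold, $s\ge\sigma$, $P_0$ is interior, and $\hat\theta$ attains $v$ at $(P_0,s)$. Evaluate the bounds at $P_0$.*

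*i) If $(s,s)$ is noncritical, then $v\ge V(s,s)$.*

*ii) If $(s,\sigma)$ is noncritical and $\hat\theta$ is median unbiased for $\sigma$, then $v\ge V(s,\sigma)$.*

*iii) If both pairs are noncritical, $v=V(s,s)$, and $\hat\theta$ is root-n consistent for $\sigma$, then $V(s,\sigma)=V(s,s)$.*

Part i) is the benchmark. Part ii) bounds standard errors: if (1.1) holds and $\hat V\le v+o_p(1)$ along all sequences converging to $P_0$ in $C^s$, then $v\ge V(s,\sigma)$. Part iii) shows that when the two bounds differ, an estimator that is fully efficient for $s$ cannot even be root-n consistent for $\sigma$. The theorem does not rule out biased estimators that attain values strictly between the two bounds.

## 5. The Multiple Cross-Fit Estimator

We first take $\sigma>0$. Let $\bar A=A(\sigma,\sigma)$, and let $\mathcal E$ be the set of its even elements. Fix $\varepsilon\in(0,1/2]$ small enough that

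$$
(1-\varepsilon)\,\nu\cdot\sigma>r/2\quad\text{for all nonzero }\nu\notin\bar A . \tag{5.1}
$$

Let $\eta=\min\{\varepsilon/4,\min_j\sigma_j/(2r)\}$, and fix an integer $L>1/(2\eta)$. Split the sample into $L$ equal groups $I_\ell$. At most $L-1$ observations are dropped, which we ignore in the notation.

Divide $[0,1]^r$ into $K=\lfloor n^{(1-\varepsilon)/r}\rfloor^r$ equal cubes. Let $q_k(x)$ be the monomials of degree at most $r$ in coordinates that rescale cube $k$ to the unit cube, with $q_k=0$ off that cube. On cube $k$, let $\hat\gamma_\ell$ be the least squares fit of $u(y_i)$ on $q_k(x_i)$ from group $I_\ell$. Set it to zero there if the smallest eigenvalue of $\hat\Sigma_k=(KL/n)\sum_{i\in I_\ell}q_k(x_i)q_k(x_i)^T$ is below $1/n$.

For a set $F$ of groups, let $\hat\gamma_F$ be the average of their fits. With $Q=L-1$, define the multiple cross-fit average of a function $g(y,\beta,e)$ by

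$$
\hat E[g(\beta)]=\frac1n\sum_{\ell=1}^L\sum_{i\in I_\ell}\ \sum_{F\ne\emptyset,\ \ell\notin F}\frac{(-1)^{Q-|F|}|F|^Q}{Q!}\,g(y_i,\beta,\hat\gamma_F(x_i)). \tag{5.2}
$$

Here and below, a fitted value outside $\Gamma^+$ is replaced by the nearest point of $\Gamma^+$ when used as an argument. The weights come from the classical polarization identity. They turn each power of the first step, up to degree $Q$, into products of fits from distinct groups. For $Q=2$ they turn $(y-e)^2$ into $(y-\hat\gamma_1)(y-\hat\gamma_2)$.

For a preliminary estimator, let $\tilde\beta$ maximize $\sum_i\ln p(y_i|\beta,\hat\gamma_1(x_i))$ over $\mathcal B$. Let $\check\beta$ minimize $\|\hat E[S_{\bar A}(\beta)]\|$ over the points of $\mathcal B$ within $1/\ln n$ of $\tilde\beta$. For each index set $A\subset\bar A$, with all functions evaluated at $\check\beta$, let

$$
\hat c_A=\hat E[S_AS_A^T]^{-1}\hat E[\partial_\beta\phi_A],\qquad
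\hat\theta_A=\hat E[\phi_A]+\hat c_A^T\hat E[S_A].
$$

We next measure the bias. For $\mu\in\mathcal E$, let $g_\mu$ be $\mu!$ times the $\mu$th component of $\Sigma_{\bar A}^{-1}B_{\bar A}$. With $\delta_j=n^{-(1-\varepsilon)\sigma_j/r}$, put

$$
\hat M_\mu=\max\Big\{\hat E[g_\mu(\check\beta)],\frac{\ln n}{\sqrt n}\Big\},\qquad
\hat U_\nu=\sup_{0\le v\le\delta}\frac{v^\nu}{1+\sum_{\mu\in\mathcal E}v^\mu/\hat M_\mu}, \tag{5.3}
$$

where $v^\nu=\prod_jv_j^{\nu_j}$. Up to a constant, $\hat U_\nu$ bounds the bias from omitting $\nu$. It is the multivariate counterpart of (2.2).

Let $\hat A(w)$ consist of the unit vectors and those $\nu\in\bar A$ with $\hat U_\nu>w/(\sqrt n\ln n)$. This is an index set because $\delta_j\le1$. The estimator averages over thresholds:

$$
\hat\theta=\int_1^2\hat\theta_{\hat A(w)}\,dw . \tag{5.4}
$$

Its variance estimator is

$$
\hat V=\frac1n\sum_{i=1}^n\Big\{\int_1^2\big[\phi_{\hat A(w)}+\hat c_{\hat A(w)}^TS_{\hat A(w)}\big](y_i,\check\beta,\hat\gamma_1(x_i))\,dw-\hat\theta\Big\}^2 .
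$$

Both integrals are finite weighted sums. Neither $s$ nor $R$ is used.

**Theorem 3:** *Suppose Assumptions 1 and 2 hold with $\sigma>0$. There are averages $\psi_{n,P}$ of the functions $\psi_A$, with nonrandom weights, such that uniformly on each $\mathcal P(\sigma,R)$,*

$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{n,P}(z_i)+o_p(1),\qquad \frac{\hat V}{E[\psi_{n,P}^2]}=1+o_p(1),
$$

*and equation (1.1) holds. For each $s\ge\sigma$ and $R$, and all large $n$,*

$$
E[\psi_{n,P}^2]\le V\big((1-\varepsilon)s,(1-\varepsilon)\sigma\big)\quad\text{at every }P\in\mathcal P(s,R). \tag{5.5}
$$

For a given noncritical $(s,\sigma)$, the right side of (5.5) equals $V(s,\sigma)$ once $\varepsilon$ is small. Letting the tuning constants change slowly with $n$ covers every $s$, and also $\sigma=0$.

**Theorem 4:** *Suppose Assumptions 1 and 2 hold, with $\sigma>0$ or $\sigma=0$. There is one pair $(\hat\theta,\hat V)$ that is root-n consistent for $\sigma$ and satisfies (1.1) on every class covered by $\sigma$. It attains $V(s,\sigma)$ at $(P_0,s)$ for every noncritical $(s,\sigma)$ and every interior $P_0$ of smoothness $s$.*

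Theorems 2 and 4 together show that $V(s,\sigma)$ is the exact bound. The following Corollary spells them out for common smoothness.

**Corollary 5:** *Suppose Assumption 1 holds and Assumption 2 holds for all index sets. Let $s$ and $\sigma$ have equal components, let $P_0$ be interior, and let $(s,s)$ and $(s,\sigma)$ be noncritical. Put $k=\max\{1,\lfloor r/(2s)\rfloor\}$.*

*i) If $\sigma=0$, the smallest variance attained at $(P_0,s)$ by an estimator that is median unbiased for $\sigma$ is $V_{k+1}$ for odd $k$ and $V_{k+2}$ for even $k$.*

*ii) Suppose $V_{k+1}>V_k$ at $P_0$. An estimator that attains $V_k$ at $(P_0,s)$ and is root-n consistent for $\sigma$ exists if and only if*

$$
ks+\sigma>r/2\ \ (k\text{ even}),\qquad (k-1)s+2\sigma>r/2\ \ (k\text{ odd}).
$$

In the example of Section 2 with $\gamma\equiv5$, part i) gives a confidence interval that is valid on every Hölder ball, with variance proportional to $17.5$ rather than $147.4$. No estimator satisfying (1.1) on all those balls attains less.

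Part ii) shows that protection is sometimes free. For $k=1$ the condition is $\sigma>r/4$. So when $V_2>V_1$, attaining the classical bound rules out root-n consistency below $r/4$. For $k\ge2$ the condition can hold with $\sigma$ far below $s$. Take $r=1$, $s=0.24$, and $\sigma=0.021$. The safe fixed order is $23$. The estimator of Theorem 4 attains $V_{23}$ at smoothness $\sigma$ and $V_2$ at smoothness $s$, and so is fully efficient at both.

These results have three limits. They do not settle the critical values. They concern likelihoods rather than general moment restrictions. Finally, they are asymptotic: the number of groups in Theorem 3 can be large, and the tuning sequence in Theorem 4 comes from a diagonal argument rather than a formula.

## 6. Appendix

Throughout, $C$ is a constant that does not depend on $n$. Assumption 1 gives

$$
p(y|\beta',e')\le p(y|\beta,e)\exp\{CW(y)\|(\beta',e')-(\beta,e)\|\}, \tag{6.1}
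$$

which justifies differentiation under the integral.

Call $g(y,\beta,e)$ *regular* if it is infinitely differentiable in $(\beta,e)$ on $\mathcal B^+\times\Gamma^+$, and if it and each derivative are bounded by a constant times some power of $W$. By Assumptions 1 and 2 and compactness, $\phi_A$, $S_A$, and $g_\mu$ are regular and $\Omega_A^{-1}$ is bounded. It follows that $\psi_A$ has bounded moments of every order, and that $V_A$ is continuous under uniform convergence of $(\beta,\gamma,f)$. Equation (3.2) and Assumption 1 v) show that $V_1$ is bounded away from zero.

**Proof of Lemma 1:** The left side of (3.3) increases in $\nu$ and the right side decreases in $s$. Raising $\sigma$ restricts $\xi$. This gives downward closure and monotonicity. Taking $\mu$ to be a large even multiple of the $j$th unit vector bounds $\nu_j$, so the set is finite.

For i), necessity follows from $\mu=0$ and sufficiency from $\xi=s$.

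For ii), only finitely many even $\mu$ have $\mu\cdot s<r/2$, and their constraints can be met by scaling $\xi$ down. The last statement follows because $A(s,0)$ is finite.

For iii), let $|\nu|=j\ge2$ and let $i$ be the largest even integer below $j$. Suppose $\xi$ satisfies (3.3), with smallest component $\xi_*$. Take $\mu$ to be $i$ times the unit vector of that component. Then $0<(j-i)\xi_*\le r/2-is$. Conversely, suppose a scalar $\xi_*\in(0,s]$ satisfies this inequality. The constant vector with entries $\xi_*$ then satisfies (3.3), because each even $\mu$ has $|\mu|\le i$ or $|\mu|\ge j$. The condition is therefore $is+(j-i)\sigma\le r/2$ when $\sigma>0$, and $is<r/2$ when $\sigma=0$. *Q.E.D.*

The next result constructs the least favorable families. For a prior $\pi_{n,t}$ on distributions, let $\bar P_{n,t}=\int P^n d\pi_{n,t}(P)$ be the resulting law of the sample.

**Lemma A1:** *Suppose Assumptions 1 and 2 hold, $0<\sigma\le s$, $P_0\in\mathcal P(s,R)$ is interior, and $\lambda>1$. Let*

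$$
A^1=A(\lambda^3s,\lambda^3s),\qquad A^2=A(\lambda^3s,\lambda^3\sigma),\qquad \mathcal C=\{t\in\mathbb R^3:t_3\ge|t_2|\}.
$$

*For each $t\in\mathcal C$ and all large $n$ there is a prior $\pi_{n,t}$ with the following properties.*

*a) Its support shrinks to $P_0$ in $C^\sigma$, and in $C^s$ if $t_2=t_3=0$.*

*b) Under $\bar P_{n,0}$,*

$$
\ln\frac{d\bar P_{n,t}}{d\bar P_{n,0}}=t^TZ_n-\tfrac12t^T\Lambda t+o_p(1),\qquad Z_n\Rightarrow N(0,\Lambda),
$$

*where $\Lambda_{11}=\Lambda_{12}=V_{A^1}$ and $\Lambda_{22}=V_{A^2}$.*

*c) For constants $\theta_n$ not depending on $t$, $\sqrt n(\theta(P)-\theta_n)\to(\Lambda t)_2$ in $\pi_{n,t}$-probability.*

**Proof:** *Step 1: Heights.* Write $G_l=\psi_{A^l}$ at $P_0$, for $l=1,2$, as

$$
G_l=a_0^l(x)+c_l^TS+\sum_{\nu\in A^2}a^l_\nu(x)B_\nu . \tag{6.2}
$$

The coefficients are continuous in $x$. In this step and the next, $\sum_\nu$ runs over $\nu\in A^2$ with $|\nu|\ge2$.

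For each such $\nu$, take a vector that verifies its membership in $A^2$ and divide it by $\lambda$. This gives $\xi_\nu\ge\lambda^2\sigma$ with

$$
(\nu-\mu)\cdot\xi_\nu\le\max\{r/(2\lambda)-\lambda^2\mu\cdot s,\,0\}\quad\text{for all even }\mu .
$$

Let $d$ and $d_\nu$ be the vectors with components $n^{-\lambda^2s_j/r}$ and $n^{-\xi_{\nu j}/r}$. Then

$$
d^{-\nu}\le n^{1/(2\lambda)}\ \ (\nu\in A^1,\ |\nu|\ge2),\qquad
d_\nu^{\mu-\nu}d^{-\mu}\le n^{1/(2\lambda)}\ \ (\mu\text{ even},\ \mu\cdot\xi_\nu<\nu\cdot\xi_\nu). \tag{6.3}
$$

The second bound includes $\mu=0$.

*Step 2: Distributions of heights.* Let $a=\min_j\sigma_j/r$ and fix an integer $Q'>1/(2a)$. For a positive vector $d'$, let $\mathsf U_{d'}$ be the uniform distribution on $\prod_j[-d'_j,d'_j]$, and let $\mathsf U$ be uniform on $[-1,1]^J$.

Monomials are linearly independent under $\mathsf U$. So there are polynomials $H_\mu$ with $\int v^{\mu'}H_\mu\,d\mathsf U=\mu!\,1(\mu'=\mu)$ for $|\mu|,|\mu'|\le Q'$. Define

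$$
\mathsf H_{d',\mu}(dv)=(d')^{-\mu}H_\mu(v/d')\,\mathsf U_{d'}(dv).
$$

This signed measure has $\mu$th moment $\mu!$ and no other nonzero moment up to order $Q'$. Its absolute value is at most $C(d')^{-\mu}\mathsf U_{d'}$.

Divide $[0,1]^r$ into $K'=\lceil n^{\lambda/r}\rceil^r$ equal cubes with centers $\bar x_k$. Let $\omega_\mu=\int v^\mu d\mathsf U/\mu!$, which is zero unless $\mu$ is even. For a large constant $C_0$, define

$$
\Pi_{k1}=\sum_\nu a_\nu^1(\bar x_k)\mathsf H_{d,\nu},\qquad
\Pi_{k2}=\sum_\nu a_\nu^2(\bar x_k)\mathsf H_{d_\nu,\nu},
$$

$$
\Pi_{k3}=C_0\sum_\nu d_\nu^{-\nu}\Big[\mathsf U_{d_\nu}-\sum_{\mu:\ \mu\cdot\xi_\nu<\nu\cdot\xi_\nu}\omega_\mu d_\nu^\mu\,\mathsf H_{d,\mu}\Big].
$$

All multi-indices here have order at most $Q'$, since $\nu\cdot\xi_\nu\le r/2$. Each $\Pi_{kl}$ has total mass zero. Consider

$$
\mathsf U_d+n^{-1/2}\sum_{l=1}^3t_l\Pi_{kl}. \tag{6.4}
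$$

By (6.3), the terms involving $\mathsf H_{d,\cdot}$ are bounded in absolute value by $o(1)\mathsf U_d$. The remaining added terms are

$$
n^{-1/2}\sum_\nu\big[t_3C_0d_\nu^{-\nu}\mathsf U_{d_\nu}+t_2a_\nu^2(\bar x_k)\mathsf H_{d_\nu,\nu}\big].
$$

They are nonnegative when $t_3\ge|t_2|$ and $C_0$ is large. Thus (6.4) is a probability measure for large $n$.

For $|\mu|\le Q'$, the $\mu$th moment of $\Pi_{k3}$ divided by $\mu!$ is

$$
C_0\omega_\mu\sum_\nu d_\nu^{\mu-\nu}1(\mu\cdot\xi_\nu\ge\nu\cdot\xi_\nu)\longrightarrow
a_\mu^3:=C_0\omega_\mu\sum_\nu1(\mu\cdot\xi_\nu=\nu\cdot\xi_\nu).
$$

If $a^3_\mu\ne0$, then $|\mu|\ge2$. Also $\mu\in A^2$, because (3.3) involves $\nu$ only through $\nu\cdot\xi$. Hence $G_3=\sum_\mu a_\mu^3B_\mu$ has the form (6.2). Let $G=(G_1,G_2,G_3)^T$ and $\Lambda=E[GG^T]$. The stated entries of $\Lambda$ follow from (3.2).

Each $\Pi_{kl}$ has total variation at most $C\sqrt n$ and is supported on $\|v\|\le Cn^{-a}$. A Taylor expansion of order $Q'$ therefore gives, for smooth $\chi$ and uniformly in $k$,

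$$
\int\chi\,d\Pi_{kl}=\sum_\nu a_\nu^l(\bar x_k)\partial^\nu\chi(0)+o(1)\max_{|\mu|\le Q'+1}\ \sup_{\|v\|\le Cn^{-a}}|\partial^\mu\chi(v)| . \tag{6.5}
$$

*Step 3: The prior.* Let $\varphi_k$ be a smooth function with values in $[0,1]$, supported inside cube $k$ and equal to one outside a boundary layer of relative width $1/\ln n$. We can choose it with derivatives of order $j$ that are $O((n^{\lambda/r}\ln n)^j)$.

Let $\tilde a^l(x)\in\mathbb R^J$ be smooth functions that converge uniformly to the first order coefficients in (6.2), slowly enough that their Hölder norms of orders $s_j$ are $o(\sqrt n)$. Put $\tau=t/\sqrt n$. Draw $v_1,\ldots,v_{K'}$ independently from (6.4), and set

$$
\beta=\beta_0+\sum_l\tau_lc_l,\qquad f=f_0\Big(1+\sum_l\tau_la_0^l\Big),\qquad
\gamma=\gamma_0+\sum_l\tau_l\tilde a^l+\sum_kv_k\varphi_k .
$$

This defines $\pi_{n,t}$. The bumps have disjoint supports, so

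$$
\Big\|\sum_kv_{kj}\varphi_k\Big\|_\alpha\le C(n^{\lambda/r}\ln n)^\alpha\max_k|v_{kj}| .
$$

We always have $|v_{kj}|\le n^{-\lambda^2\sigma_j/r}$, and $|v_{kj}|\le n^{-\lambda^2s_j/r}$ when $t_2=t_3=0$. This proves a).

Under the prior, $\theta(P)$ is a sum of $K'$ independent terms of size $O(1/K')$. Its variance is thus $O(1/K')=o(1/n)$. Let $\theta_n$ be its mean at $t=0$. Expand the integral against $\mathsf U_d$ to first order in $\tau$, and apply (6.5) to the other terms. The boundary layers have vanishing total volume, so the prior mean is

$$
\theta_n+\sum_l\tau_lE\Big[a_0^lm+c_l^T\partial_\beta m+\sum_{\nu\in A^2}a_\nu^l\partial_e^\nu m\Big]+o(n^{-1/2}).
$$

By (3.2) the expectation is $E[G_2G_l]$. This proves c).

*Step 4: The likelihood ratio.* Work under $\bar P_{n,0}$ and let $X=(x_1,\ldots,x_n)$. Fix an integer $n_*>1/(\lambda-1)$. The probability that some cube holds more than $n_*$ observations is $O(n^{n_*+1}/K'^{n_*})=o(1)$, so we may exclude that event. The number of observations that share a cube is $O_p(n^2/K')=o_p(n)$.

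Let $\mathcal L_k(\tau,v)$ be the conditional likelihood of the outcomes in cube $k$ when $v_k=v$. Given $X$, cubes are independent under $\bar P_{n,t}$, with densities

$$
\rho_{kt}=\int\mathcal L_k(\tau,v)\,d\mathsf U_d+\sum_l\tau_l\int\mathcal L_k(\tau,v)\,d\Pi_{kl}.
$$

Let $\bar W_k=\exp(c'\sum_iW(y_i))$, with the sum over cube $k$. For any fixed $c'>0$ and large $n$, equation (6.1) bounds $\mathcal L_k(\tau,v)/\mathcal L_k(0,0)$, its reciprocal, and its derivatives up to any fixed order by $C\bar W_k$ on the relevant range. Any given conditional moment of $\bar W_k$ is bounded if $c'$ is small. Taylor expansion and (6.5) then give

$$
\frac{\rho_{kt}}{\rho_{k0}}=1+n^{-1/2}(t^TY_k+R_{kt}),\qquad
Y_{kl}=\frac{\big[\partial_{\tau_l}\mathcal L_k+\sum_{|\nu|\ge2}a^l_\nu(\bar x_k)\partial_v^\nu\mathcal L_k\big](0,0)}{\mathcal L_k(0,0)},
$$

with $E[\|Y_k\|^4|X]\le C$ and $E[R_{kt}^4|X]=o(1)$ uniformly in $k$.

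The ratio has conditional mean one, so we may replace $Y_k$ and $R_{kt}$ by their conditionally centered versions. At most $n$ cubes are occupied, so the centered remainders satisfy $n^{-1/2}\sum_kR_{kt}=o_p(1)$.

Consider a cube with a single observation $i$. Before centering, $Y_k$ is $G(z_i)-E[G|x_i]$ with the first order coefficients replaced by $\tilde a^l(x_i)$ and the others by $a_\nu^l(\bar x_k)\varphi_k(x_i)^{|\nu|}$. These replacements change the coefficients by $o(1)$, except for the $o_p(n)$ observations in boundary layers. Also $\rho_{k0}=\mathcal L_k(0,0)\{1+o(1)\bar W_k\}$. Hence

$$
n^{-1}\sum_k\operatorname{Var}(Y_k|X)\to_pE[\operatorname{Var}(G|x_i)].
$$

The fourth moment bounds give a conditional central limit theorem for $n^{-1/2}\sum_k(Y_k-E[Y_k|X])$. They also justify a quadratic expansion of $\sum_k\ln(\rho_{kt}/\rho_{k0})$.

The likelihood ratio of $X$ has the usual expansion with bounded score $E[G|x_i]$. Its limit is independent of the preceding one, because that convergence holds conditionally on $X$. Adding the two expansions proves b). *Q.E.D.*

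**Proof of Theorem 2:** Choose $\lambda>1$ near one so that $A^1=A(s,s)$ if $(s,s)$ is noncritical, and $A^2=A(s,\sigma)$ if $(s,\sigma)$ is noncritical. When $\sigma=0$, first choose $\lambda$ and then replace $\sigma$ by a small positive vector. By Lemma 1 ii) this leaves $A^2$ unchanged.

Let $T_n=\sqrt n(\hat\theta-\theta_n)$. By (4.1) and Lemma A1, $T_n$ is tight under $\bar P_{n,0}$. Pass to a subsequence along which $(T_n,Z_n)\Rightarrow(T,Z)$. For every $t\in\mathbb R^3$, let $\mathbb P_t$ have density $\exp(t^TZ-t^T\Lambda t/2)$ with respect to this limit law.

Now let $t\in\mathcal C$ and draw $P$ from $\pi_{n,t}$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and Lemma A1 c) show that

$$
\sqrt n(\hat\theta-\theta(P))\ \text{ converges to the law of }\ T-(\Lambda t)_2\ \text{ under }\mathbb P_t . \tag{6.6}
$$

For $t=(t_1,0,0)$ the prior shrinks to $P_0$ in $C^s$, so (4.1) gives

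$$
\mathbb P_t(|T-t_1\Lambda_{11}|\le c)\ge2\Phi(c/\sqrt v)-1\quad\text{for all }c>0 . \tag{6.7}
$$

For i), note that in this subfamily $Z_1\sim N(t_1\Lambda_{11},\Lambda_{11})$ is sufficient. By (6.7), $T$ is a randomized estimator of its mean with mean square error at most $v$ for all $t_1$. A single normal observation is minimax and admissible for its mean under squared error (Lehmann and Casella, 1998, Chapter 5). Minimaxity gives $v\ge\Lambda_{11}=V(s,s)$.

For ii), note that the laws $\mathbb P_t$ are mutually absolutely continuous, so $T$ has the same atoms under all of them. Let $c$ not be an atom. Median unbiasedness and (6.6) give

$$
\mathbb P_t(T\le c)=1/2\quad\text{for all }t\in\mathcal C\text{ with }(\Lambda t)_2=c .
$$

Since $\Lambda_{21}>0$, the plane $(\Lambda t)_2=c$ is parametrized by $(t_2,t_3)$, and $\mathcal C$ contains an open subset of it. The map $t\mapsto\mathbb P_t(T\le c)$ is real analytic. It therefore equals $1/2$ on the whole plane, including at $t^*=(0,c/\Lambda_{22},0)$.

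The laws $\mathbb P_0$ and $\mathbb P_{t^*}$ form a normal shift of $|c|/\sqrt{\Lambda_{22}}$ standard deviations. For $c>0$ the Neyman–Pearson lemma thus gives $\mathbb P_0(T>c)\ge\Phi(-c/\sqrt{\Lambda_{22}})$. Choose $c>0$ so that $-c$ is not an atom either, and apply the same argument to $-c$. Then

$$
\mathbb P_0(|T|\le c)\le2\Phi(c/\sqrt{\Lambda_{22}})-1 .
$$

Comparison with (6.7) gives $v\ge\Lambda_{22}=V(s,\sigma)$.

For iii), $T$ has mean square error at most $\Lambda_{11}$ throughout the subfamily $t=(t_1,0,0)$. Then $T=Z_1$ almost surely. Otherwise $(T+Z_1)/2$ would dominate $Z_1$ by strict convexity, contradicting admissibility.

Under $\mathbb P_t$ it follows that $T-(\Lambda t)_2$ is normal with variance $\Lambda_{11}$ and mean $(\Lambda t)_1-(\Lambda t)_2$. Every prior is eventually supported in one fixed class $\mathcal P(\sigma,R')$. Root-n consistency and (6.6) thus make these laws tight over $t\in\mathcal C$. A linear function that is bounded on a cone with interior is zero. Evaluating it at $(0,1,0)$ gives $\Lambda_{12}=\Lambda_{22}$, that is, $V(s,s)=V(s,\sigma)$. *Q.E.D.*

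We turn to the estimator. The next three lemmas hold under the hypotheses of Theorem 3. Until the end of its proof, all bounds are uniform on $\mathcal P(\sigma,R)$ unless another class is named. Let $b(x)=E[\hat\gamma_\ell(x)]-\gamma(x)$, which does not depend on $\ell$.

**Lemma A2:** *a) On $\mathcal P(s,R)$, $\|b_j\|_\infty\le CK^{-\min\{s_j,r\}/r}$.*

*b) For each $k$, $E\|\hat\gamma_\ell-\gamma\|_\infty^k\le Cn^{-k\eta}$.*

*c) For bounded nonrandom $\chi$, $\operatorname{Var}(\int\chi\hat\gamma_{\ell j}f\,dx)\le C\|\chi\|_\infty^2/n$.*

**Proof:** The eigenvalues of $E[\hat\Sigma_k]$ are bounded above and away from zero. By Bernstein's inequality the same is true of every $\hat\Sigma_k$, outside an event of probability at most $CK\exp(-n^\varepsilon/C)$ that depends only on the regressors. We always have $\|\hat\gamma_\ell\|_\infty\le Cn^2\max_iW(y_i)$. The exceptional event therefore contributes less than any power of $n$ to each moment, and we ignore it.

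On each cube the fit reproduces polynomials of degree $r$, and the absolute values of its weights have a bounded sum. Taylor approximation of $\gamma_j$ gives the bound in a) for $E[\hat\gamma_{\ell j}|X]-\gamma_j$, and hence for $b_j$.

On cube $k$, the deviation of the fit from its conditional mean is at most

$$
C\Big\|(K/n)\sum_{i\in I_\ell}q_k(x_i)[u(y_i)-\gamma(x_i)]^T\Big\| .
$$

By Rosenthal's inequality, its moment of order $k'\geq2$ is $O((K/n)^{k'/2})$. For $k'\ge4/\varepsilon$, the maximum over cubes therefore has $L_{k'}$ norm $O(K^{1/k'}n^{-\varepsilon/2})=O(n^{-\varepsilon/4})$. Together with the conditional bias bound, this gives b).

For c), replace one observation $z_i$ by an independent copy $z_i'$. The fit changes on at most two cubes, by at most $C(K/n)\{W(y_i)+W(y_i')+\|\hat\gamma_\ell\|_\infty\}$. Each cube has probability at most $C/K$. By b), the change in the integral has second moment at most $C\|\chi\|_\infty^2/n^2$. The Efron–Stein inequality gives c). *Q.E.D.*

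For regular $g$, define $\bar g_\nu(x)=E[\partial_e^\nu g(y_i,\beta,\gamma(x))|x_i=x]/\nu!$.

**Lemma A3:** *For regular $g$, at the true $\beta$,*

$$
\hat E[g(\beta)]=\frac1n\sum_{i=1}^ng(y_i,\beta,\gamma(x_i))+\sum_{1\le|\nu|\le Q}E[\bar g_\nu(x_i)b(x_i)^\nu]+R_n .
$$

*Here $R_n=O_p(n^{-1/2})$, and $R_n=o_p(n^{-1/2})$ if $\bar g_\nu=0$ for all $|\nu|=1$. Also $\hat E[g(\beta')]=E[g(y_i,\beta,\gamma(x_i))]+o_p(1)$ uniformly over $\|\beta'-\beta\|\le2/\ln n$.*

**Proof:** Let $\Delta_\ell=\hat\gamma_\ell-\gamma$. With probability approaching one, all fitted values lie in $\Gamma^+$. Expand each term of (5.2) to order $Q$ around $\gamma(x_i)$. By Lemma A2 b), the total remainder is $O_p(n^{-L\eta})=o_p(n^{-1/2})$.

For a monomial of degree $k\le Q$ in the components $j_1,\ldots,j_k$,

$$
|F|^Q\prod_{a=1}^k(\hat\gamma_F-\gamma)_{j_a}=\sum_{(\ell_1,\ldots,\ell_Q)\in F^Q}\ \prod_{a=1}^k\Delta_{\ell_aj_a}.
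$$

Sum over $F$ with signs $(-1)^{Q-|F|}$. By inclusion and exclusion, only tuples that use all $Q$ available groups remain. So the weights in (5.2) sum to one, and they replace the monomial by an average of products $\prod_a\Delta_{\ell_aj_a}$ over distinct groups.

Fix one such product and the corresponding $\nu$, with $k=|\nu|\geq1$. Condition on the groups other than $I_\ell$. By Chebyshev's inequality, the average of the Taylor term over $I_\ell$ equals

$$
\int\bar g_\nu\prod_a\Delta_{\ell_aj_a}\,f\,dx+O_p(n^{-1/2-\eta}).
$$

Replace the factors $\Delta_{\ell_aj_a}$ by their means $b_{j_a}$, one at a time. Given the other groups, each replacement error has mean zero. By Lemma A2, its second moment is $O(n^{-1-2(k-1)\eta})$. This is $o(1/n)$ for $k\ge2$, which proves the expansion.

The last statement follows because the weights sum to one, $g$ is Lipschitz with an envelope that has bounded moments, and the fits converge uniformly. *Q.E.D.*

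**Lemma A4:** *If $g$ is $\phi_A$ or a component of $S_A$, then $\bar g_\nu=0$ for $\nu\in A$. If $g=g_\mu$, then $E[g|x_i]=0$ and $\bar g_\nu=1(\nu=\mu)$ for $\nu\in\bar A$.*

**Proof:** Let $\chi(e,e')=\int g(y,\beta,e)p(y|\beta,e')dy-\chi_0(e,e')$, where $\chi_0$ is $m(\beta,e')$, $0$, or $(e'-e)^\mu$ in the three cases. By construction, $\partial_{e'}^\nu\chi$ vanishes on the diagonal $e'=e$ for $\nu=0$ and for every $\nu$ in the index set.

Write $\partial_e=(\partial_e+\partial_{e'})-\partial_{e'}$. The first operator differentiates along the diagonal, and the index set is downward closed. Hence $\partial_e^\nu\chi$ also vanishes on the diagonal for those $\nu$. The conclusions follow, using in the last case that $|\mu|$ is even. *Q.E.D.*

**Proof of Theorem 3:** *Step 1: Fixed index sets.* By Lemma A2 a), $|b_j|\le C\delta_j$. Condition (5.1) then gives $E|b^\nu|=o(n^{-1/2})$ for nonzero $\nu\notin\bar A$.

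The average of $\ln\{p(y_i|\beta',\hat\gamma_1(x_i))/p(y_i|\beta,\gamma(x_i))\}$ is within $O_p(n^{-\eta})$ of minus the expected Kullback–Leibler divergence, uniformly in $\beta'$. This follows from Lemma A2 b) and the Lipschitz bound on $\ln p$. By identification, nonsingular information, and compactness, the divergence is at least $\|\beta'-\beta\|^2/C$. Thus $\tilde\beta-\beta=O_p(n^{-\eta/2})$.

Lemmas A3 and A4 give $\hat E[S_{\bar A}(\beta)]=O_p(n^{-1/2})$. The same bound then holds at the minimizer $\check\beta$. Between these two points the derivative in $\beta$ is $-\Omega_{\bar A}+o_p(1)$. Hence $\check\beta-\beta=O_p(n^{-1/2})$.

The same lemmas now give $\hat c_A=c_A+o_p(1)$ and

$$
\hat E[g_\mu(\check\beta)]=E[b^\mu]+O_p(n^{-1/2}). \tag{6.8}
$$

Put $r_A=\sum_{\nu\in\bar A\setminus A}E|b^\nu|$. We also obtain $\hat E[S_A(\check\beta)]=O_p(n^{-1/2}+r_A)$. The definition of $c_A$ and $E[\partial_\beta S_A]=-\Omega_A$ imply that $E[\partial_\beta(\phi_A+c_A^TS_A)]=0$. Applying Lemma A3 to $\phi_A$ and $S_A$ therefore yields

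$$
\hat\theta_A-\theta=\frac1n\sum_{i=1}^n\psi_A(z_i)+O_p(r_A)+o_p(n^{-1/2}). \tag{6.9}
$$

*Step 2: Selection.* Let $M_\mu=\max\{E[b^\mu],\ln n/\sqrt n\}$. Define the nonrandom $U_\nu$ and $A_n(w)$ by using $M_\mu$ in place of $\hat M_\mu$. By (6.8), $\hat M_\mu/M_\mu\to_p1$, and hence $\hat U_\nu/U_\nu\to_p1$.

The sets $\hat A(w)$ and $A_n(w)$ can differ only when $w/(\sqrt n\ln n)$ lies between $\hat U_\nu$ and $U_\nu$ for some $\nu$. The set of such $w\in[1,2]$ has Lebesgue measure $o_p(1)$.

Take $C\ge1$ with $|b_j|\le C\delta_j$, and insert $v_j=|b_j(x)|/C$ in the definition of $U_\nu$. Since each $\mu\in\mathcal E$ is even,

$$
|b(x)^\nu|\le C^{|\nu|}U_\nu\Big\{1+\sum_{\mu\in\mathcal E}b(x)^\mu/M_\mu\Big\}.
$$

Taking expectations gives $E|b^\nu|\le CU_\nu$.

With probability approaching one, every selected set $A$ therefore has $r_A\le C/(\sqrt n\ln n)$. There are finitely many index sets in $\bar A$. So (6.9) gives the stated expansion, with

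$$
\psi_{n,P}=\int_1^2\psi_{A_n(w)}\,dw .
$$

These functions have mean zero and bounded moments. Their covariance with the classical efficient influence function is $V_1$, so their variance is at least $V_1$. The weights, $\check\beta$, $\hat c_A$, $\hat\theta$, and $\hat\gamma_1$ are all consistent, so $\hat V-E[\psi_{n,P}^2]=o_p(1)$. The Berry–Esseen theorem gives (1.1).

*Step 3: Smoother classes.* Let $P\in\mathcal P(s,R)$, $s'=(1-\varepsilon)s$, and $\sigma'=(1-\varepsilon)\sigma$. Put $M_0=1$. By Lemma A2 a),

$$
M_\mu\le C(\ln n)\,n^{-\min\{\mu\cdot s',\,r/2\}/r},\qquad\mu\in\mathcal E\cup\{0\}.
$$

Truncation of $s_j$ at $r$ has no effect here, because $\varepsilon\le1/2$.

Write a positive $v\le\delta$ as $v_j=n^{-\xi_j/r}$, with $\xi\ge\sigma'$. The ratio in the definition of $U_\nu$ is at most $\min_\mu v^{\nu-\mu}M_\mu$. Hence $U_\nu\le C(\ln n)n^{-\kappa_\nu/r}$, where

$$
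\kappa_\nu=\min_{\xi\ge\sigma'}\ \max_{\mu\in\mathcal E\cup\{0\}}\big[(\nu-\mu)\cdot\xi+\min\{\mu\cdot s',r/2\}\big].
$$

This is a linear program that is bounded below, so the minimum is attained.

Suppose $\kappa_\nu\le r/2$. The minimizer then satisfies (3.3), with $s'$ in place of $s$, for $\mu\in\mathcal E\cup\{0\}$. It also does so for every other even $\mu$, since (5.1) gives $\mu\cdot\xi>r/2\ge\nu\cdot\xi$. Thus $\nu\in A(s',\sigma')$.

Consequently each $\nu\in\bar A\setminus A(s',\sigma')$ has $\kappa_\nu>r/2$, and so $U_\nu=o(1/(\sqrt n\ln n))$. For large $n$, every $A_n(w)$ is then contained in $A(s',\sigma')$. Jensen's inequality and monotonicity of $V_A$ give (5.5). *Q.E.D.*

**Proof of Theorem 4:** Let $\sigma^{(k)}=\sigma$ if $\sigma>0$, and $\sigma^{(k)}=(1/k,\ldots,1/k)$ otherwise. Let the $k$th estimator be that of Theorem 3, for $\sigma^{(k)}$ and some admissible $\varepsilon_k\le1/k$. List the countably many classes $\mathcal P(s',R)$ with $R$ an integer, $s'>0$, and $s'-\sigma$ nonnegative and rational.

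By Theorem 3 there are increasing integers $n_k$ with the following property. For $n\ge n_k$, on each of the first $k$ classes that has $s'\ge\sigma^{(k)}$, the $k$th estimator satisfies (5.5). On those classes the distribution function of $\sqrt n(\hat\theta-\theta)$, standardized by either $\hat V^{1/2}$ or $E[\psi_{n,P}^2]^{1/2}$, is also within $1/k$ of $\Phi$. Use the $k$th estimator when $n_k\le n<n_{k+1}$.

Take a covered class $\mathcal P(s,R)$ and $\lambda<1$ near one. This class is contained in a listed class with $\lambda s\le s'\le s$, so (1.1) holds on it. For large $n$, monotonicity gives

$$
E[\psi_{n,P}^2]\le V(\lambda^2s,\lambda^2\sigma)\quad\text{on }\mathcal P(s,R).
$$

The right side is bounded, which gives root-n consistency. If $(s,\sigma)$ is noncritical, it equals $V(s,\sigma)$ for $\lambda$ near one. Continuity of $V_A$ in $P$ then gives (4.1) with $v=V(s,\sigma)$ evaluated at $P_0$. *Q.E.D.*

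**Proof of Corollary 5:** For noncritical $(s,0)$, the number $2\lceil r/(4s)\rceil$ is the smallest even integer greater than $k$. Part i) follows from Lemma 1 iii), Theorem 2 ii), and Theorem 4.

By Lemma 1 iii), the condition in ii) says exactly that order $k+1$ is excluded from $A(s,\sigma)$. If it is excluded, then $V(s,\sigma)=V_k$ and Theorem 4 supplies the estimator. If it is included, then $V(s,\sigma)\ge V_{k+1}>V_k=V(s,s)$, and Theorem 2 iii) shows that no such estimator exists. *Q.E.D.*
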